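# Forgetting in Disjunctive Logic Programs under Strong Equivalence: A Corrected Characterisation and a Size Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande and Wang define forgetting in a disjunctive logic program as the set of its SE consequences over the remaining atoms. Their main theorem states that one atom can be forgotten by a single inference step, and they infer a quadratic bound on the result. We show that both statements fail in general, and we replace them. We give a finite characterisation that holds for every disjunctive program and every set of atoms. We then classify the cost of forgetting one atom in every class of programs given by a downward-closed set of rule arities. For inputs of size $s$, the worst-case number of disjunctive rules needed is $O(s^2)$, or $\Theta(s^e)$ for an explicit integer $e$, or $2^{\Theta(s)}$. The polynomial cases remain polynomial for any fixed number of forgotten atoms. For unrestricted programs with $n$ remaining atoms, $3^n$ rules suffice, and the base 3 is optimal even when the only forgotten atom occurs twice. Verifying a result is $\Pi_2^p$-complete, already for one atom. Finally, a single quadratic step does preserve exactly the desired disjunctive consequences if its output may use double negation.

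## 1 Introduction

Forgetting removes atoms from the vocabulary of a knowledge base while keeping what is known about the other atoms. For propositional clauses, one atom is forgotten by resolving on it (Davis and Putnam 1960), which at most squares the number of clauses. Exponential growth requires many atoms to be forgotten. See (Lang, Liberatore, and Marquis 2003; Wang 2015; Liberatore 2020) for results on size in that setting.

Answer set programming has many notions of forgetting, surveyed in (Gonçalves, Knorr, and Leite 2023). We study that of Delgrande and Wang (2014; 2015), which keeps exactly the disjunctive rules over the remaining atoms that hold in all SE models. Gonçalves, Knorr, and Leite (2016) identify it with an earlier operator of Wong. Theorem 3 of (Delgrande and Wang 2014) asserts that forgetting $a$ amounts to keeping the rules without $a$ and adding one round of resolvents. Both of their papers state that the blowup is at worst quadratic.

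Other work allows a richer output language. Knowledge forgetting (Wang et al. 2014) projects the SE models, and Wernhard (2026) constructs uniform interpolants for the logic of here-and-there through a classical encoding. The syntactic operators of Knorr and Alferes (2014) and Berthold et al. (2019) use double negation and aim at a different property, strong persistence. These constructions do not determine the cost of remaining within disjunctive programs.

We show that this cost can be exponential for a single atom, and we determine when it is. Theorem 1 gives a correct finite characterisation for arbitrary sets of atoms. Theorem 2 recovers a quadratic single step by using double negation. Our main result, Theorem 3, classifies all downward-closed arity classes. In particular, it identifies exactly those on which the quadratic bound is true. Theorems 4 and 5 give the optimal exponential base and the complexity of verification. Classifying programs by arities follows Truszczyński (2011), who did so for reasoning problems.

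## 2 Answer Set Programming

A *program* over a finite alphabet $\mathcal A$ is a finite set of *rules*
$$A\leftarrow B,{\sim}C \qquad (A,B,C\subseteq\mathcal A),$$
with the head $A$ read disjunctively. The *arity* of this rule is $(|A|,|B|,|C|)$. The rule is *normal* if $|A|\le1$, and a *constraint* if $A=\emptyset$. We allow the empty rule, which expresses falsity. The *size* of a program is the sum of $1+|A|+|B|+|C|$ over its rules.

An *extended rule* has the form $A\leftarrow B,{\sim}C,{\sim}{\sim}D$. Rules and programs contain no double negation unless they are called extended.

### 2.1 SE Models

A pair $(X,Y)$ of sets of atoms *violates* the extended rule above if
$$A\cap X=\emptyset,\qquad B\subseteq X,\qquad C\cap Y=\emptyset,\qquad D\subseteq Y.$$
It *passes* a set of extended rules if it violates none of them. Without double negation, passing is preserved when $Y$ is enlarged.

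An *SE interpretation* is a pair with $X\subseteq Y$. It is an *SE model* of $P$ if both $(X,Y)$ and $(Y,Y)$ pass $P$. This is the definition of (Turner 2003) with the reduct unfolded. We write $SE(P)$ for the set of SE models. A set $Y$ is a classical model of $P$ iff $(Y,Y)$ passes $P$. Programs are *strongly equivalent* if they have the same SE models.

We assume that $A,B,C$ are pairwise disjoint in each rule of an input program. To arrange this, delete the rules in which $B$ meets $A\cup C$, and replace $A$ by $A\setminus C$ in the others. This preserves SE models and increases no arity.

### 2.2 SE Consequence

A rule $r$ is an *SE consequence* of $P$ if $SE(P)\subseteq SE(\{r\})$. Since $(X,Y)\in SE(P)$ implies $(Y,Y)\in SE(P)$, this holds iff no SE model of $P$ violates $r$.

Delgrande and Wang use two inference rules from the calculus of Wong (2008).

- **WGPPE.** From $A_1\leftarrow B_1,x,{\sim}C_1$ and $A_2;x\leftarrow B_2,{\sim}C_2$, infer $A_1;A_2\leftarrow B_1,B_2,{\sim}C_1,{\sim}C_2$.
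- **S-HYP.** From $A\leftarrow x_1,\dots,x_n,{\sim}C$ and $A_i\leftarrow B_i,{\sim}x_i,{\sim}C_i$ for $1\le i\le n$, infer $A_1;\dots;A_n\leftarrow B_1,\dots,B_n,{\sim}C_1,\dots,{\sim}C_n,{\sim}A,{\sim}C$.

Their program for forgetting $a$, which we denote $DW(P,a)$, consists of the rules of $P$ without $a$ and the conclusions of these inferences from premises in $P$, with $x=a$ and $x_1=a$ respectively.

## 3 The Approach

### 3.1 Formal Preliminaries

Throughout, $V\subseteq\mathcal A$ is the set to be forgotten, $W=\mathcal A\setminus V$, and $P_0$ is the set of rules of $P$ over $W$. In size bounds, $\mathcal A$ is the set of atoms of $P$.

When $V=\{a\}$, we write $P_H$, $P_+$ and $P_-$ for the rules having $a$ in the head, positive body and negative body respectively, *with that occurrence deleted*.

The *sum* $r\oplus r'$ of two extended rules is their componentwise union, and $R\oplus R'=\{r\oplus r'\mid r\in R,\ r'\in R'\}$. A pair passes $R\oplus R'$ iff it passes $R$ or passes $R'$.

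For $r=A\leftarrow B,{\sim}C$, let $r^t$ be $\leftarrow{\sim}A,{\sim}C,{\sim}{\sim}B$, and let $R^t=\{r^t\mid r\in R\}$. Then $(X,Y)$ violates $r^t$ iff $(Y,Y)$ violates $r$.

### 3.2 An Abstract Characterisation of Forgetting

**Definition 1** (Delgrande and Wang 2014). $\mathit{Forget}(P,V)$ is the set of rules over $W$ that are SE consequences of $P$.

A *representation* is a program over $W$ that is strongly equivalent to $\mathit{Forget}(P,V)$. Let $\mu(P,V)$ be the least number of rules in a representation.

**Definition 2.** A *witness* for an SE interpretation $(X,Z)$ over $W$ is a pair $(X',Y')\in SE(P)$ with $X'\cap W=X$ and $Y'\cap W\subseteq Z$. Let $K$ be the set of SE interpretations over $W$ that have a witness.

The inclusion in this definition reflects the known closure property of SE models of disjunctive programs (Eiter, Tompits, and Woltran 2005). Note that $(Z,Z)\in K$ iff $Z$ is the restriction to $W$ of a classical model of $P$.

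**Proposition 1.** *An SE interpretation over $W$ passes $\mathit{Forget}(P,V)$ iff it lies in $K$. Hence*
$$SE(\mathit{Forget}(P,V))=\{(X,Z)\mid (X,Z)\in K\text{ and }(Z,Z)\in K\}.$$
*Moreover, $\mu(P,V)\le3^{|W|}$.*

**Proof.** If a member of $K$ violates a rule over $W$, then so does its witness. Thus members of $K$ pass $\mathit{Forget}(P,V)$.

For $(X,Z)\notin K$, consider the rule $(Z\setminus X)\leftarrow X,{\sim}(W\setminus Z)$. The SE interpretations violating it are the $(X,Y)$ with $X\subseteq Y\subseteq Z$. None is the restriction of an SE model of $P$, so the rule belongs to $\mathit{Forget}(P,V)$. There are at most $3^{|W|}$ of these rules. Exactly the members of $K$ pass them all, so they form a representation. $\Box$

**Example 1.** Let $P=\{h\leftarrow{\sim}a.\ \ \leftarrow a,b.\}$ and $V=\{a\}$. In an SE model with $b\in X$ we have $a\notin Y$, and so $h\in X$. Hence $h\leftarrow b$ belongs to $\mathit{Forget}(P,V)$. But $DW(P,a)$ is empty, since no rule has $a$ in its head or ${\sim}b$ in its body. This refutes Theorem 3 of (Delgrande and Wang 2014).

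The example also refutes their Proposition 2, which equates forgetting with projection of SE models. The pair $(\emptyset,\{h,b\})$ has the witness $(\emptyset,\{a\})$, and $\{h,b\}$ is a model of $P$. So this pair is an SE model of $\mathit{Forget}(P,V)$, although no SE model of $P$ restricts to it.

### 3.3 A Finite Characterisation of Forgetting

#### Aside: Three Facts about Clauses

Let $S$ be a set of propositional clauses, with tautologies always discarded. Write $S$ as $S_0\wedge(p\vee S_1)\wedge(\neg p\vee S_2)$, where $p$ occurs in no $S_i$. The resolvents on $p$ express $S_1\vee S_2$, which gives the first two of the following standard facts.

**(F1)** *Eliminating* $p$ means adding the resolvents on $p$ and deleting all clauses that mention $p$. The result expresses $\exists p\,S$. Eliminating $k$ variables from $m$ clauses leaves at most $m^{2^k}$ clauses.

**(F2)** *Relaxing* $p$ means adding the resolvents on $p$ and deleting only the clauses that contain $\neg p$. The result expresses $S\vee S[p/\bot]$. Its models are those of $S$, together with those obtained from them by making $p$ true. This is literal forgetting (Lang, Liberatore, and Marquis 2003).

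**(F3)** Let $w\ge2$. Suppose that all clauses of $S$ have length at most 2, or that each is an implication $\neg x\vee y$ or a negative clause of length at most $w$. Then every set of literals inconsistent with $S$ has a subset of size at most $w$ that is inconsistent with $S$.

For (F3), the claim is clear if the set contains complementary literals. Otherwise its negation is a non-tautologous clause entailed by $S$, and so is subsumed by a clause derivable from $S$ by resolution. Both classes of clauses are closed under resolution.

#### Back to Logic Programs

We use the usual classical encoding of SE models (see Pearce, Tompits, and Woltran 2009). The variable $x$ stands for $x\in X$, and $x'$ for $x\in Y$. An extended rule is identified with the clause
$$\bigvee_{x\in A}x\ \vee\bigvee_{x\in B}\neg x\ \vee\bigvee_{x\in C}x'\ \vee\bigvee_{x\in D}\neg x'.$$
Then $SE(P)$ is the set of models of
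$$P^*=P\cup P^t\cup\{\leftarrow x,{\sim}x\mid x\in\mathcal A\}.$$

**Theorem 1.** *Starting from $P^*$, eliminate $v$ and $v'$ for each $v\in V$, and then relax $x'$ for each $x\in W$. The result is a representation of $\mathit{Forget}(P,V)$, and is obtained in time $2^{O(|\mathcal A|)}$.*

**Proof.** After the eliminations, the models are the restrictions to $W$ of the SE models of $P$. The relaxations close this set under enlarging the second component, which gives $K$. Once $x'$ has been relaxed, $\neg x'$ never reappears. The result therefore has no double negation, and it is a representation by Proposition 1. At every stage there are at most $9^{|\mathcal A|}$ clauses. $\Box$

The second phase resolves on atoms that are *not* being forgotten. It can be avoided if double negation is allowed in the output. The pattern ${\sim}A,{\sim}{\sim}B$ used for this also appears in the operator of Berthold et al. (2019).

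**Theorem 2.** *Let $P$ have $m$ rules and let $V=\{a\}$. The extended program*
$$E(P,a)=P_0\ \cup\ (P_H\oplus P_+)\ \cup\ \big((P_H\cup P_-)\oplus P_+^t\big)$$
*has at most $m+m^2/2$ rules, and its SE models are the restrictions to $W$ of those of $P$. Hence the disjunctive rules over $W$ that it entails are exactly those in $\mathit{Forget}(P,V)$.*

**Proof.** The two sums contain at most $2(|P_H|+|P_-|)|P_+|\le m^2/2$ rules. Let $(X,Y)$ be an SE model of $P_0$ over $W$.

Suppose that $Y$ is not a model of $P_+$. Then the only expansion of $(X,Y)$ that can lie in $SE(P)$ is $(X,Y)$ itself, and it does so iff it lies in $SE(P_H\cup P_-)$. Neither $(X,Y)$ nor $(Y,Y)$ passes $P_+^t$, so this is also the condition for being an SE model of $E(P,a)$.

Suppose that $Y$ is a model of $P_+$. Then $(X,Y)$ is an SE model of $E(P,a)$ iff it passes $P_H$ or passes $P_+$. Its three expansions give the same condition:

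- $(X,Y\cup\{a\})\in SE(P)$ iff $(X,Y)$ passes $P_H$.
- $(X\cup\{a\},Y\cup\{a\})\in SE(P)$ iff $(X,Y)$ passes $P_+$.
- $(X,Y)\in SE(P)$ only if $(X,Y)$ passes $P_H$. $\Box$

By Example 1, $E(P,a)$ can be strictly stronger than $\mathit{Forget}(P,\{a\})$.

### 3.4 The Size of the Result

Let $\Delta\subseteq\mathbb N^3$ be nonempty and downward closed in the componentwise order. A *$\Delta$-program* is one whose rules all have arities in $\Delta$. Let $f_\Delta(s)$ be the maximum of $\mu(P,\{a\})$ over all $\Delta$-programs $P$ of size at most $s$ and all atoms $a$.

Write $[h,p,n]$ for the set of triples bounded componentwise by $(h,p,n)$, where $\infty$ imposes no bound. Put $I=[1,1,0]\cup[0,1,1]$, and define
$$\begin{aligned}
\mathcal Q_1&=[\infty,\infty,0],\\
\mathcal Q_2&=[\infty,1,\infty],\\
\mathcal Q_3&=[1,\infty,0]\cup[0,\infty,\infty],\\
\mathcal Q_4&=[\infty,0,0]\cup[0,\infty,0]\cup[1,1,0]\cup[0,0,1],\\[2pt]
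\mathcal D_2&=I\cup[0,2,0]\cup[\infty,0,\infty],\\
\mathcal D_3&=I\cup[0,3,0]\cup[\infty,0,1]\cup[0,0,2],\\
\mathcal D_j&=I\cup[0,j,0]\cup[\infty,0,1]\qquad(4\le j<\infty).
\end{aligned}$$
Let $d=\sup\{p\mid(0,p,0)\in\Delta\}$. Let $\varepsilon=1$ if $\Delta$ contains $(1,1,0)$ and at least one of $(2,0,1)$ and $(1,0,2)$. Otherwise let $\varepsilon=0$.

**Theorem 3.** *For every nonempty downward-closed $\Delta$:*

1. *If $\Delta\subseteq\mathcal Q_i$ for some $i$, then $f_\Delta(s)=O(s^2)$.*
2. *Otherwise $d\ge2$. If $d$ is finite and $\Delta\subseteq\mathcal D_d$, then $f_\Delta(s)=\Theta(s^{d+\varepsilon})$.*
3. *In all remaining cases, $f_\Delta(s)=2^{\Theta(s)}$.*

*In cases 1 and 2, for each fixed $k$, a representation of $\mathit{Forget}(P,V)$ is computable in polynomial time for $\Delta$-programs $P$ and $|V|\le k$.*

Thus the quadratic bound holds exactly when $\Delta$ lies in some $\mathcal Q_i$, or when $\Delta\subseteq\mathcal D_2$ and $\varepsilon=0$. For example, it holds for programs with at most two atoms per rule. Normal programs with three atoms per rule already fall under case 3.

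The upper bound in case 3 follows from Proposition 1. We prove the other upper bounds next, and then the lower bounds.

#### Upper Bounds in Case 1

For $\mathcal Q_2$, the rules of $P_+$ have empty positive bodies, so $E(P,a)$ is a $\mathcal Q_2$-program. For $\mathcal Q_3$, the rules of $P_H$ are negation-free constraints and those of $P_-$ are constraints. Double negation then occurs in $E(P,a)$ only in constraints, where replacing ${\sim}{\sim}x$ by $x$ preserves SE models. This yields a $\mathcal Q_3$-program. In both cases Theorem 2 gives a quadratic representation, and it can be iterated $k$ times.

For $\mathcal Q_1$ and $\mathcal Q_4$, let $U$ be the least set that contains every $u$ with $(\leftarrow{\sim}u)\in P$ and is closed under the rules $y\leftarrow x$ of $P$. For $\mathcal Q_1$ this set is empty. Obtain $P'$ by deleting the rules $\leftarrow{\sim}u$ and removing the atoms of $U$ from all remaining constraints.

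If $(X,Y)\in SE(P)$, then $X\cup U\subseteq Y$, and so $X$ is a model of $P'$. Conversely, if $X$ is a model of $P'$, then $(X,X\cup U)\in SE(P)$. This is immediate for $\mathcal Q_1$. For $\mathcal Q_4$ it holds because $X\cup U$ satisfies the rules of each of the four permitted forms.

Hence $(X,Z)\in K$ iff $X$ satisfies $\exists V\,P'$ and $U\setminus V\subseteq Z$. A representation consists of the clauses for $\exists V\,P'$ given by (F1), read as negation-free rules, and the constraints $\leftarrow{\sim}u$ for $u\in U\setminus V$. It has $O(s^{2^k})$ rules.

#### Upper Bounds in Case 2

Let $P$ be a $\mathcal D_d$-program of size at most $s$. Each of its rules is of one of three kinds:

- (i) $A\leftarrow{\sim}C$;
- (ii) $\leftarrow B$, with $1\le|B|\le d$;
- (iii) $y\leftarrow x$, or $\leftarrow x,{\sim}y$.

Call $(X,Z)$ *admissible* if it is an SE model of $P_0$ over $W$ and $(Z,Z)\in K$. Let $M$ consist of $P_0$ and the clauses for the classical formula $\exists V\,P$ given by (F1), written as constraints. Then $M$ has $O(s^{2^k})$ rules, and its SE models are the admissible pairs.

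By Proposition 1, it suffices to find a program $Q$ that an admissible pair passes iff it lies in $K$. Then $M\cup Q$ is a representation.

**Lemma 1.** *For $U\subseteq U'\subseteq V$, one can compute in polynomial time a program $\Gamma$ over $W$ with $O(s^{d-1})$ rules, such that an admissible $(X,Z)$ passes $\Gamma$ iff it has a witness of the form $(X\cup U,Y\cup U')$ with $Y\subseteq Z$.*

**Proof.** In $P^*$, retain the clauses $\leftarrow x,{\sim}x$, the clause $r$ for each rule of kind (i) or of the form $y\leftarrow x$, and the clause $r^t$ for each rule of kind (ii) or (iii). The other clauses follow from these.

We may also drop $r^t$ for the rules of kind (ii) in $P_0$. Indeed, $Z$ satisfies these rules, and therefore so does every $Y\subseteq Z$.

Now substitute the truth values that $U$ and $U'$ prescribe, and simplify. Call the remaining clauses without double negation *demands*, and let $R$ be the set of them. The other clauses form a set $\Phi$ over the primed variables. It consists of implications coming from $P_0$ and negative clauses of length at most $d-1$. The required witness exists iff

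$$\text{some }Y\subseteq Z\text{ satisfies }\Phi\text{ and is such that }(X,Y)\text{ passes }R.\tag{1}$$

*Suppose $d=2$.* The negative clauses of $\Phi$ are units. Let $N$ be the set of atoms from which the atom of such a unit can be reached by zero or more implications. Since $Z$ satisfies the implications, $Z\setminus N$ is the greatest subset of $Z$ satisfying $\Phi$. So (1) holds iff $(X,Z\setminus N)$ passes $R$. Obtain $\Gamma$ from $R$ by deleting the atoms of $N$ from all negative bodies.

*Suppose $d\ge3$.* Move the demands $\leftarrow{\sim}y,{\sim}z$ into $\Phi$. These occur only for $d=3$, and they come from $P_0$. Each remaining demand has at most one negated atom. Form the following $O(s)$ *guarded literals*:

- for each demand $A\leftarrow B,{\sim}y$, the literal $y'$ with guard $A\leftarrow B$;
- for each $y\in W$, the literal $\neg y'$ with guard $\leftarrow{\sim}y$.

Then (1) holds iff $(X,Z)$ passes the negation-free demands and $\Phi$ is consistent with the literals whose guards $(X,Z)$ violates.

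Fact (F3) applies to $\Phi$ with $w=d-1$. So let $\Gamma$ contain the negation-free demands and, for each set of at most $d-1$ guarded literals inconsistent with $\Phi$, the sum of their guards. The empty sum is the empty rule. Each consistency test is an instance of 2-SAT or Horn-SAT. $\Box$

For $|V|\le k$, take $Q$ to be the sum of the at most $3^k$ programs given by the lemma. This proves the claim about polynomial time.

For $V=\{a\}$ we count more carefully. Put $F=P_H\cup P_-$, and let $(X,Z)$ be admissible. If it has a witness with $a\notin Y'$, then it passes $F$. Conversely, if it passes $F$, then $(X,Y')$ is a witness for any classical model $Y'$ of $P$ with $Y'\cap W=Z$.

The two cases with $U'=\{a\}$ have the same $\Phi$. They also share the set $R_c$ of demands arising from clauses without the unprimed variable $a$. The further demands are $P_H$ when $U=\emptyset$, and
$$L=\{(y\leftarrow)\mid(y\leftarrow a)\in P\}$$
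when $U=\{a\}$.

Apply the construction of the lemma to $R_c$ and to $R_c\cup P_H$, obtaining $\Gamma_c\subseteq\Gamma_H$. Since $L$ is negation-free, an admissible pair lies in $K$ iff it passes $F$, or $\Gamma_H$, or both $\Gamma_c$ and $L$. We may therefore take
$$Q=(F\oplus\Gamma_c)\ \cup\ (F\oplus L\oplus\Gamma_H).\tag{2}$$
This has $O(s^{d+1})$ rules. If $(1,1,0)\notin\Delta$, then $L$ is empty, and only the $O(s^d)$ rules of the first part remain.

Finally, suppose that $\Delta$ contains neither $(2,0,1)$ nor $(1,0,2)$. Then each rule of $P_H$ is negation-free or has the form $\leftarrow{\sim}y$. We claim that $\Gamma'=\Gamma_H\setminus(\Gamma_c\cup P_H)$ has $O(s^{d-2})$ rules. For $d=2$, it can contain only the empty rule. For $d\ge3$, the guards contributed by $P_H$ are empty, so each rule of $\Gamma'$ is a sum of at most $d-2$ guards.

In the second part of (2), the rules of $F\oplus L\oplus\Gamma_c$ follow from the first part. Also, a pair that passes $F$ passes $\Gamma_H\cap P_H$. So the second part can be replaced by
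$$\big(L\oplus(\Gamma_H\cap P_H)\big)\ \cup\ (F\oplus L\oplus\Gamma'),$$
which has $O(s^d)$ rules. In every case $M\cup Q$ has $O(s^{d+\varepsilon})$ rules.

#### Lower Bounds

From now on $V=\{a\}$. We use a standard fooling-set argument. An SE interpretation $(X,Z)$ gives each atom one of three values: in $X$, in $Z\setminus X$, or outside $Z$. A *mixture* of two SE interpretations gives each atom the value it has in one of them.

**Lemma 2.** *Let $\mathcal F$ be a set of SE interpretations $(X,Z)\notin K$ with $(Z,Z)\in K$. If every two distinct members of $\mathcal F$ have a mixture in $K$, then $\mu(P,V)\ge|\mathcal F|$.*

**Proof.** Let $Q$ be a representation, so that $Q\subseteq\mathit{Forget}(P,V)$. For $(X,Z)\in\mathcal F$, the pair $(Z,Z)$ is an SE model of $Q$ and $(X,Z)$ is not. Hence $(X,Z)$ violates a rule of $Q$. If two members violated the same rule, all their mixtures would violate it, contrary to Proposition 1. $\Box$

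The programs below contain disjoint *blocks* $S_i\subseteq W$ of atoms called *switches*, each of type $\alpha$, $\beta$ or $\gamma$. For a set $T$ of switches, put
$$\begin{aligned}
X_T&=\{\alpha\text{-switches outside }T\}\cup\{\beta\text{-switches in }T\},\\
Z_T&=W\setminus\{\gamma\text{-switches in }T\},\\
Y_T&=X_T\cup\{a\}\cup\{\gamma\text{-switches outside }T\}.
\end{aligned}$$
For each program we verify:

$(*)$ For every $T$, the set $Z_T$ is a model of $P$, and $(X_T,Z_T)\in K$ iff $T$ misses some block.

This gives $\mu(P,V)\ge\prod_i|S_i|$. To see it, apply Lemma 2 to the pairs for those $T$ that contain exactly one switch from each block. For distinct such $T$ and $T'$, the set $T\cap T'$ misses a block, and its pair is a mixture of theirs.

Assume that $\Delta$ lies in no $\mathcal Q_i$. Exclusion from $\mathcal Q_1$, $\mathcal Q_2$ and $\mathcal Q_3$ shows respectively that $\Delta$ contains $(0,0,1)$, that it contains $(0,2,0)$, and that it contains $(1,0,1)$ or $(2,0,0)$.

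Let $\tau(x)$ be $x\leftarrow{\sim}a$ if $(1,0,1)\in\Delta$, and $x;a\leftarrow$ otherwise. Every SE model $(X',Y')$ of $\tau(x)$ with $x\notin X'$ has $a\in Y'$.

**Construction A.** Suppose that $\Delta$ contains $(0,q,0)$, where $q\ge2$, and one of $(1,0,1)$, $(0,1,1)$, $(0,0,2)$. Take blocks $S_0,\dots,S_{q-1}$ of $t$ switches each. The program contains $\leftarrow a,u_1,\dots,u_{q-1}$, and $\tau(x)$ for each $x\in S_0$ (type $\alpha$). For $i\ge1$ and $x\in S_i$ it contains one of the following rules, as $\Delta$ permits:
$$x\leftarrow{\sim}u_i\ \ (\alpha),\qquad\leftarrow x,{\sim}u_i\ \ (\beta),\qquad\leftarrow{\sim}x,{\sim}u_i\ \ (\gamma).$$

The set $Z_T$ is a model, as it contains $S_0$ and all $u_i$ and omits $a$. If $T$ meets every block, a witness must have $a$ and all $u_i$ in $Y'$, which the first constraint forbids. If $T$ misses $S_0$, then $(X_T,Z_T)$ is its own witness. If $T$ misses $S_i$ with $i\ge1$, a witness is
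$$(X_T\cup\{a\},\ Y_T\cup\{u_j\mid j\ne i\}).$$
So $(*)$ holds, and a program of size $O(qt)$ requires at least $t^q$ rules.

**Construction B.** Suppose that $d$ is finite and $\varepsilon=1$, so that $(1,0,1)\in\Delta$. Take blocks $S_0,\dots,S_d$ of $t$ switches each, the constraint $\leftarrow a,u_1,\dots,u_{d-1}$, and the following rules.

| Switch | Rule and type |
|---|---|
| $x\in S_0$ | $x\leftarrow{\sim}a$ $(\alpha)$ |
| $x\in S_1$ | $x;a\leftarrow{\sim}u_1$ $(\alpha)$ or $a\leftarrow{\sim}x,{\sim}u_1$ $(\gamma)$, as $\Delta$ permits |
| $x\in S_i$, $1<i<d$ | $x\leftarrow{\sim}u_i$ $(\alpha)$ |
| $x\in S_d$ | $x\leftarrow a$ $(\alpha)$ |

Again $Z_T$ is a model. If $T$ meets every block, a witness has $a\in Y'$ because of $S_0$, and $a\notin X'$ because of $S_d$. The other blocks then put all $u_i$ into $Y'$, which the constraint forbids. Otherwise there is a witness:

- $(X_T,Z_T)$, if $T$ misses $S_0$;
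- $(X_T,\ (Z_T\cup\{a\})\setminus\{u_i\})$, if $T$ misses $S_i$ with $0<i<d$;
- $(X_T\cup\{a\},\ (Z_T\cup\{a\})\setminus\{u_1\})$, if $T$ misses $S_d$.

So $(*)$ holds, and a program of size $O(dt)$ requires at least $t^{d+1}$ rules.

**Construction C.** Suppose that $\Delta$ contains the arities in some row of the table below. Take blocks $S_1,\dots,S_l$ of two switches each. The program contains $\tau(h)$, $\leftarrow{\sim}u_0$ and $\leftarrow a,u_l$, together with the rules of that row for all $1\le i\le l$ and $x\in S_i$. The atoms $h,u_i,v_i$ are not switches.

| Row | Arities | Rules | Type |
|---|---|---|---|
| 1 | $(1,2,0)$ | $u_i\leftarrow u_{i-1},x$ | $\beta$ |
| 2 | $(0,2,1)$ | $\leftarrow u_{i-1},x,{\sim}u_i$ | $\beta$ |
| 3 | $(2,1,0)$ | $u_i;x\leftarrow u_{i-1}$ | $\gamma$ |
| 4 | $(1,1,1)$ | $u_i\leftarrow u_{i-1},{\sim}x$ | $\gamma$ |
| 5 | $(0,1,2)$ | $\leftarrow u_{i-1},{\sim}u_i,{\sim}x$ | $\gamma$ |
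| 6 | $(0,3,0),(0,0,3)$ | $\leftarrow a,u_{i-1},v_i$ and $\leftarrow{\sim}v_i,{\sim}u_i,{\sim}x$ | $\gamma$ |
| 7 | $(0,3,0),(1,0,2)$ | $\leftarrow a,u_{i-1},v_i$ and $x\leftarrow{\sim}v_i,{\sim}u_i$ | $\alpha$ |
| 8 | $(0,4,0),(0,0,2)$ | $\leftarrow a,u_{i-1},v_i,x$ and $\leftarrow{\sim}v_i,{\sim}u_i$ | $\beta$ |

The set $Z_T$ is a model, as it contains $h$ and all $u_i$ and omits $a$. Any witness has $h\notin X'$, and so $a,u_0\in Y'$. If $T$ meets $S_i$, then in every row $u_{i-1}\in Y'$ forces $u_i\in Y'$. So if $T$ meets every block, the constraint $\leftarrow a,u_l$ excludes a witness.

If $T$ misses $S_i$, take $X'=X_T\cup\{a\}$ and $Y'=Y_T\cup\{u_0,\dots,u_{i-1}\}$. In rows 6–8 add $v_j$ to $Y'$ for all $j>i$, and in row 8 add $v_i$ as well. The three common rules hold. The rules of index $j$ hold for the following reasons, where conditions on $v_j$ concern rows 6–8 only.

- For $j<i$, we have $u_j\in Y'$, $u_{j-1}\notin X'$ and $v_j\notin Y'$.
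- For $j>i$, we have $u_{j-1}\notin Y'$ and $v_j\in Y'$.
- For $j=i$, the switch $x$ is in $X'$, outside $Y'$, or in $Y'$, according as its type is $\alpha$, $\beta$ or $\gamma$. With $u_{i-1}\notin X'$, this satisfies the rule containing $x$. In rows 6–8, the value of $v_i$ satisfies the other rule.

So $(*)$ holds, and a program of size $O(l)$ requires at least $2^l$ rules.

**Completion of the proof of Theorem 3.** Let $\Delta$ lie in no $\mathcal Q_i$. Suppose first that it contains some $(h,p,n)$ with $p\ge1$, $h+n\ge1$ and $h+p+n\ge3$. Then we are in case 3. By downward closure, $\Delta$ contains such a triple with sum exactly 3. These are the arities of rows 1–5, so Construction C gives $2^{\Omega(s)}$.

Otherwise $\Delta\subseteq I\cup[0,\infty,0]\cup[\infty,0,\infty]$. Since $\Delta\not\subseteq\mathcal Q_4$, it contains $(1,0,1)$, $(0,1,1)$ or $(0,0,2)$, so Construction A is available. There are three possibilities.

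- If $d=\infty$, Construction A with $t=2$ and growing $q$ gives $2^{\Omega(s)}$.
- If $d$ is finite and $\Delta\subseteq\mathcal D_d$, Construction A with $q=d$ gives $\Omega(s^d)$. When $\varepsilon=1$, Construction B gives $\Omega(s^{d+1})$.
- If $d$ is finite and $\Delta\not\subseteq\mathcal D_d$, then $d\ge3$. For $d=3$, the set $\Delta$ contains $(0,0,3)$ or $(1,0,2)$. For $d\ge4$ it contains $(0,0,2)$. One of rows 6–8 gives $2^{\Omega(s)}$. $\Box$

#### Unrestricted Programs

The base 3 in Proposition 1 cannot be lowered, even for inputs of linear size.

**Theorem 4.** *For every $c$ with $1<c<3$, there are, for infinitely many $n$, programs $P$ with $n+1$ atoms and size $O_c(n)$, in which $a$ occurs twice, such that $\mu(P,\{a\})\ge c^n$.*

**Proof.** Let $b=3q$. Let $W$ consist of $h,u_1,\dots,u_l$ and disjoint sets $W_1,\dots,W_l$ of $b$ atoms each, so $n=l(b+1)+1$. Let $\mathcal C_i$ be the set of pairs $X\subseteq Z\subseteq W_i$ with $|X|=q$ and $|Z|=2q$. The program consists of $h\leftarrow{\sim}a$, the constraint $\leftarrow a,u_1,\dots,u_l$, and the rules
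$$(Z\setminus X)\leftarrow X,{\sim}(W_i\setminus Z),{\sim}u_i\qquad(1\le i\le l,\ (X,Z)\in\mathcal C_i).$$

For each choice of pairs $(X_i,Z_i)\in\mathcal C_i$, put
$$\Big(\bigcup_iX_i,\ \ \{h,u_1,\dots,u_l\}\cup\bigcup_iZ_i\Big)$$
into $\mathcal F$. Its second component is a model of $P$. A witness would have $a\in Y'$, hence some $u_i\notin Y'$, and would violate the rule for $(X_i,Z_i)$. So the pair is not in $K$.

Suppose that two members differ on $W_i$, with values $(X_i,Z_i)$ and $(\tilde X_i,\tilde Z_i)$. Define
$$(X^\circ,Y^\circ,Z^\circ)=\begin{cases}(X_i\cap\tilde X_i,\ X_i\cap\tilde X_i,\ Z_i\cap\tilde Z_i)&\text{if }X_i\ne\tilde X_i,\\ (X_i,\ Z_i\cup\tilde Z_i,\ Z_i\cup\tilde Z_i)&\text{otherwise.}\end{cases}$$
Replacing $(X_i,Z_i)$ by $(X^\circ,Z^\circ)$ in the first member gives a mixture. To obtain a witness for it, change its second component by replacing $Z^\circ$ with $Y^\circ$, removing $u_i$ and adding $a$.

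In the first case $|Y^\circ|<q$, so $Y^\circ$ contains no positive body of a rule of index $i$. In the second case $|Y^\circ|>2q$, so $Y^\circ$ meets every negative body of such a rule. The other rules hold because $a$ and all $u_j$ with $j\ne i$ are present and $u_i$ is absent.

Lemma 2 gives $\mu(P,\{a\})\ge\nu^l$, where $\nu=b!/(q!)^3$. As the largest trinomial coefficient, $\nu$ is at least $3^b/(b+1)^2$. Fix $b$ so large that $\nu>c^{b+1}$. Then $\nu^l\ge c^n$ for all large $l$, and the size is $O_c(n)$. $\Box$

### 3.5 Computation of Forgetting

Forgetting one atom is also hard to verify. Under a standard assumption, a more compact output language does not give an equivalent result of polynomial size. The argument for this last point follows the method of Selman and Kautz (1996).

**Theorem 5.** *The following hold for disjunctive programs and arbitrary $V$. They also hold for normal programs with $V=\{a\}$ and $a$ occurring twice.*

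1. *Deciding whether a given pair is an SE model of $\mathit{Forget}(P,V)$ is NP-complete.*
2. *Deciding whether a given program $Q$ is a representation is $\Pi_2^p$-complete. Hardness holds with $Q=P_0=DW(P,a)$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no formalism with polynomial-time model checking describes $SE(\mathit{Forget}(P,V))$ in size polynomial in that of $P$.*

**Proof.** Membership in $K$ is in NP. With Proposition 1 this gives the upper bound in part 1. Quantifying universally over SE interpretations gives the upper bound in part 2.

For hardness, let $\varphi$ be a set of nonempty clauses whose variables are divided into universal variables $\vec x$ and existential variables $\vec y$. Let $W$ consist of $h$, $u$ and an atom for each literal $\ell$, with $\bar\ell$ denoting the complementary literal. Let $P_0$ consist of:

- $\leftarrow{\sim}h$ and $h\leftarrow u$;
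- $\leftarrow u,{\sim}\ell$, and $h\leftarrow\ell,\bar\ell$, and $\leftarrow\ell,\bar\ell,{\sim}u$, for every literal $\ell$;
- $h\leftarrow\ell$, for every existential literal $\ell$;
- $\leftarrow{\sim}u,{\sim}C$ and $h\leftarrow{\sim}C$, for every clause $C\in\varphi$.

Let $P=P_0\cup\{h\leftarrow{\sim}a.\ \ \leftarrow a,u.\}$. The only conclusions added by $DW(P,a)$ are $h\leftarrow\ell,\bar\ell$ and $h\leftarrow{\sim}C$, so $DW(P,a)=P_0$.

Let $X$ be a consistent set of universal literals. Then $(X,W)\in SE(P_0)$. We claim that

$$(X,W)\in K\quad\text{iff}\quad X\text{ extends to an assignment satisfying }\varphi.\tag{3}$$

A witness has $a\in Y'$ and hence $u\notin Y'$. The literals in $Y'$ are then consistent, include $X$, and meet every clause. Conversely, if $J\supseteq X$ is a satisfying assignment, viewed as a set of literals, then $(X,J\cup\{h,a\})$ is a witness.

Every other $(X,Z)\in SE(P_0)$ lies in $K$. If $h\in X$, the pair is its own witness. This covers all pairs $(Z,Z)$, since $h\in Z$. If $u\notin Z$, then $(X,Z\cup\{a\})$ is a witness. If $h\notin X$ and $u\in Z$, the rules force $Z=W$ and force $X$ to be a consistent set of universal literals.

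Since $P_0\subseteq\mathit{Forget}(P,V)$, it follows that $P_0$ is a representation iff $\forall\vec x\,\exists\vec y\,\varphi$ is true. This proves part 2. With no universal variables, (3) proves part 1.

For part 3, let $\varphi_n$ contain $\neg x_C\vee C$ for every three-literal clause $C$ over $n$ existential variables, where the $x_C$ are universal. The resulting program depends only on $n$ and has polynomial size. By (3), a 3-CNF formula $\psi$ over these $n$ variables is satisfiable iff $(\{x_C\mid C\in\psi\},W)$ is an SE model of the result of forgetting $a$. A polynomial-size description of that result would thus serve as advice for 3-SAT. $\Box$

### 3.6 Forgetting in One Step: Revisited

We can now give the exact range of the original characterisation among arity classes.

**Proposition 2.** *Let $\Delta$ be downward closed. Then $DW(P,a)$ represents $\mathit{Forget}(P,\{a\})$ for every $\Delta$-program $P$ and atom $a$ iff $\Delta\subseteq\mathcal Q_1$ or $\Delta\subseteq\mathcal Q_2$.*

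**Proof.** On $\mathcal Q_1$, the program $DW(P,a)$ is, up to tautologies, the classical elimination of $a$. This was shown to be a representation in the proof of Theorem 3.

On $\mathcal Q_2$, we have $DW(P,a)=P_0\cup(P_H\oplus P_+)\cup(P_-\oplus P_+^t)$. Each $r\in P_+$ has an empty positive body, so an SE interpretation that violates $r^t$ also violates $r$. The remaining rules $P_H\oplus P_+^t$ of $E(P,a)$ are therefore redundant, and Theorem 2 applies.

In any other case, $P=\{\leftarrow{\sim}a.\ \ \leftarrow a,b.\}$ is a $\Delta$-program. It has the consequence $\leftarrow b$, while $DW(P,a)$ is empty. $\Box$

This program and Example 1 could be handled by admitting the tautologies $\leftarrow x,{\sim}x$ as premises of S-HYP. That change would not repair the general statement. From rules of bounded length, any fixed number of rounds of WGPPE and S-HYP produces rules of bounded length, and hence only polynomially many rules. Construction C requires exponentially many.

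## 4 Conclusion

We have given a finite characterisation of forgetting under SE consequence that holds for all disjunctive programs and all sets of atoms. For one atom, projecting the SE models takes a single quadratic step with double negation. Expressing exactly the disjunctive consequences of that projection can take exponentially many rules.

For every downward-closed arity class, Theorem 3 determines whether the cost is at most quadratic, polynomial of a specified degree, or exponential. The boundary between polynomial and exponential cost is the same for every fixed positive number of forgotten atoms. We have not determined the exact polynomial degrees when two or more atoms are forgotten.
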